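# A Takagi function in the energy landscape of high-order Dense Associative Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how low the energy of a dense associative memory can be when its overlap with one stored pattern is prescribed and all other overlaps are free. For $N\to\infty$ Ising neurons, $P$ random patterns and interactions of order $k\ge 8$, the answer is a power version of Takagi's function, with one term for each pattern. The formula is exact for $P\le 4^{k-4}$ and is not exact for $P\ge4^k$. For all $P=o(N^{k-1})$ its error is at most $2^{-1778}$ in units of the energy of a memory. It is realized by flipping spins in lexicographic order. For every $k\ge3$ the same path gives the barrier between memories, exactly for $P\le 6$ and to within $0.002$ for all $P=o(N^{k-1})$. The proofs rest on a sharp inequality for the $k$-th powers of the first-level Fourier coefficients on the hypercube.

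---

A Dense Associative Memory (DenseAM) with $k$-body interactions can hold of order $N^{k-1}$ patterns on $N$ neurons, each at the bottom of an energy valley [1,2]. How long a memory survives noise depends on the terrain between these valleys.

For Hopfield's pairwise model [3], Amit, Gutfreund and Sompolinsky found that the patterns are accompanied by mixture states [4]. Gayrard constructed such states rigorously for DenseAMs [5]. Newman proved that extensive barriers surround the patterns [6]. Shkolnikov expressed exit times for finitely many patterns through the saddles of the rate function [7], and Rooke et al. studied noisy DenseAM dynamics below saturation [8]. To our knowledge, these works do not determine the lowest route between two memories of a DenseAM, or its height.

Sumedha and Singh recently obtained a ground state landscape $R(m)$ as a function of the overlap $m$ with one pattern [9]. They take all other overlaps to be of order $N^{-1/2}$, which describes a randomly corrupted cue. We ask what the landscape becomes when the errors are placed where they cost least. This is a zero-temperature Franz–Parisi potential [10] with a stored pattern as the reference.

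For $k\ge8$ and $P\le4^{k-4}$ we find it exactly. At a generic $m$, every stored pattern acquires a macroscopic overlap, whose size is read off from the binary digits of $m$. In this range each added pattern strictly lowers the barrier between memories. We also show that the scale $4^k$ is optimal for the landscape formula, bound the error for all $P=o(N^{k-1})$, and treat the barrier for every $k\ge3$.

The underlying extremal problem is, for $k=2$, the average distance problem of Ahlswede and Katona. There subcubes are optimal at densities $1/2$ and $1/4$, and Yu proved that Hamming balls are asymptotically optimal at small densities (see [11] for both). We solve the problem for $k\ge8$ at every density, in all dimensions below $4^{k-4}$. Lexicographic sets and Takagi's function are classical in edge isoperimetry [12], where these sets minimize the boundary. Here they solve a maximization problem, and only in a limited range of dimensions.

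We take spins $s\in\{\pm1\}^N$, independent uniform patterns $\xi^1,\dots,\xi^P$, and the Hamiltonian of [9],
$$H(s)=-\frac{N}{k!}\sum_{\mu=1}^P (m^\mu)^k,\qquad m^\mu=\frac1N\sum_{i=1}^N\xi_i^\mu s_i. \tag{1}$$
Throughout, the integer $k\ge3$ is fixed and $2\le P=o(N^{k-1})$. Errors written $o(1)$ vanish in probability, uniformly in $m$. We measure energy by $u(s)=\frac{k!}{N}[H(s)-H(\xi^1)]$. The landscape and the barrier are
$$E_N(m)=\min_{s:\,m^1(s)=m}u(s),\qquad B_N=\min_{\text{paths}}\ \max_{s\in\text{path}}u(s). \tag{2}$$
Here $m$ runs over the attainable values in $[0,1]$, and a path goes by single spin flips from $\xi^1$ to any other stored pattern.

Let $d_j(x)$ be the distance from $x$ to the nearest multiple of $2^{-j}$. The sum $\sum_{j\ge0}d_j$ is Takagi's function, and the sums $\sum_j d_j^k$ are known as power Takagi functions [13]. Our results are expressed through
$$T_P(m)=m^k+(1-m)^k+\sum_{j=0}^{P-3}d_j(m)^k. \tag{3}$$

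We first remove the disorder. For $\phi:\{\pm1\}^n\to[0,1]$ put $c_\mu=\langle\phi(z)z_\mu\rangle$, where $\langle\cdot\rangle$ is the uniform average. Define
$$\Lambda_n(\epsilon)=\max_{\langle\phi\rangle=\epsilon}\ \sum_{\mu=1}^n|c_\mu|^k. \tag{4}$$
This is nondecreasing in $n$ and symmetric under $\epsilon\to1-\epsilon$. By permuting and reflecting coordinates, we always arrange that a maximizer has $c_1\ge c_2\ge\dots\ge0$.

The odd part $[\phi(z)-\phi(-z)]/2$ has the same $c_\mu$, and its mean square is at most $\epsilon/2$. Bessel's inequality and $|c_\mu|\le\epsilon$ give
$$\sum_\mu c_\mu^2\le\epsilon/2,\qquad \Lambda_n(\epsilon)\le\epsilon^{k-1}/2. \tag{5}$$
The first bound is known from [14]. The mean of $\phi$ can be changed by $\Delta$ while moving each $c_\mu$ by at most $|\Delta|$. Since $\sum|c_\mu|^{k-1}\le1$, the function $\Lambda_n$ is $k$-Lipschitz for every $n$.

Fix $0<\delta<1$ and let $K=\lceil4/\delta^2\rceil$. The following hold with probability tending to one.

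(i) No configuration has more than $K$ overlaps with $|m^\mu|>\delta$. By Hoeffding's inequality, the failure probability is at most $2^N(2Pe^{-N\delta^2/2})^K\to0$.

(ii) For every set $S$ of at most $K+2$ patterns, each value of $(\xi_i^\mu)_{\mu\in S}$ occurs at a fraction $2^{-|S|}+O(N^{-1/3})$ of the sites. This is Hoeffding's inequality with a union bound over polynomially many sets.

(iii) The sum $V(s)=\sum_\mu Y_\mu$, with $Y_\mu=(m^\mu)^k\mathbf 1\{|m^\mu|\le\delta\}$, is within $8\delta$ of its mean for every $s$. This mean does not depend on $s$.

To prove (iii), take $t=\pm N/(8\delta)$, so that $|tY_\mu|\le N(m^\mu)^2/8$. Hoeffding's tail bound gives $\mathbb E[Y_\mu^2e^{|tY_\mu|}]=O(N^{-k})$. Using $e^x\le1+x+x^2e^{|x|}/2$ and independence,
$$\mathbb E\,e^{t(V-\mathbb EV)}\le e^{O(PN^{2-k})}=e^{o(N)}.$$
A given $s$ therefore violates (iii) with probability at most $e^{-N+o(N)}$, and we can sum over all $2^N$ configurations.

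Let $S\ni1$ have at most $K+1$ elements and contain every $\mu$ with $|m^\mu(s)|>\delta$. Such a set exists by (i). Its small overlaps contribute at most $(K+1)\delta^3\le6\delta$ to $\sum|m^\mu|^k$. By (ii), the configuration $\xi^1$ has only one overlap exceeding $\delta$. Applying (iii) to $s$ and to $\xi^1$ gives
$$\Big|u(s)-1+\sum_{\mu\in S}(m^\mu)^k\Big|\le22\delta. \tag{6}$$

As in the usual sublattice decomposition, give site $i$ the label $z=(-\xi_i^1\xi_i^\mu)_{\mu\in S\setminus\{1\}}$. Let $\phi(z)$ be the fraction of sites with label $z$ at which $s_i\ne\xi_i^1$. We call $\phi$ the flip profile. By (ii),
$$m^1=1-2\langle\phi\rangle+o(1),\qquad m^\mu=2\langle\phi z_\mu\rangle+o(1). \tag{7}$$
Eqs. (6) and (7) give $E_N(m)\ge1-m^k-2^k\Lambda_{P-1}(\frac{1-m}2)-22\delta-o(1)$.

Conversely, take a maximizer for $\Lambda_{P-1}(\frac{1-m}{2})$ and average it over all but its first $n=\min(P-1,K)$ coordinates. By Eq. (5) the discarded coefficients are at most $K^{-1/2}$, so the objective drops by at most $\delta$. Realize this profile on $S=\{1,\dots,n+1\}$, adjusting $o(N)$ spins so that $m^1=m$. The resulting configurations, one for each $m$, can be chosen independently of the patterns outside $S$. With probability tending to one, all their overlaps with those patterns are below $\delta$, so Eq. (6) applies. Letting $\delta\to0$, we obtain
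$$E_N(m)=1-m^k-2^k\Lambda_{P-1}\Big(\frac{1-m}2\Big)+o(1). \tag{8}$$

***The lexicographic path:*** Order $\{\pm1\}^n$ lexicographically, with $+$ first. Fill the points in this order, the last one fractionally, until the mean is $\epsilon$. If the points are identified with consecutive subintervals of $[0,1]$, then $z_j$ is the $j$-th Rademacher function. Integrating it over $[0,\epsilon]$ gives $c_j=d_{j-1}(\epsilon)$.

This profile has the value $\lambda_n(\epsilon)=\sum_{j=0}^{n-1}d_j(\epsilon)^k$, which is symmetric under $\epsilon\to1-\epsilon$ and satisfies
$$\lambda_n(\epsilon)=\epsilon^k+2^{-k}\lambda_{n-1}(2\epsilon)\qquad(\epsilon\le1/2). \tag{9}$$
Put $D_n=\Lambda_n-\lambda_n\ge0$. Since $m^k+2^k\lambda_{P-1}(\frac{1-m}2)=T_P(m)$, Eq. (8) becomes
$$E_N(m)=1-T_P(m)-r_P(m)+o(1),\qquad r_P(m)=2^kD_{P-1}\Big(\frac{1-m}2\Big). \tag{10}$$

The lexicographic profiles are nested, so a single path realizes them all. Start at $\xi^1$ and flip the sites with $\xi_i^1\ne\xi_i^2$ one by one, in lexicographic order of $(-\xi_i^1\xi_i^\mu)_{\mu=2}^P$. The path ends at $\xi^2$. For $P\ge3$ it passes through the mixture $\operatorname{sgn}(\xi^1+\xi^2+\xi^3)$.

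Take $S=\{1,\dots,\min(P,K+1)\}$. At each step, all label classes but one are flipped entirely or not at all. By (ii), any overlap outside $S$ is at most $2^{1-K}+o(1)<\delta$ in absolute value. Eqs. (6) and (7), with $\delta\to0$, give uniformly along the path
$$u(s)=1-T_P(|m^1|)+o(1). \tag{11}$$

***Optimal flip profiles:*** It remains to decide when $D_n$ vanishes. Let $\phi$ be a maximizer in Eq. (4) with $0<\epsilon\le1/2$. Write
$$\epsilon=\frac{2^{-\ell}}{1+\theta},\qquad \ell\in\{1,2,\dots\},\quad 0\le\theta<1 .$$
Under the probability measure $\nu=\phi/(2^n\epsilon)$, the coordinate $z_\mu$ has mean $a_\mu=c_\mu/\epsilon$. Thus $1\ge a_1\ge a_2\ge\dots\ge0$. Put $y_\mu=1-a_\mu$ and $w_\mu=a_\mu^{k-1}$, and let $C_j=\{z_1=\dots=z_j=1\}$.

If $a_1=1$, then $\phi$ is supported on the half cube $C_1$, and its restriction is a maximizer of mean $2\epsilon$ in dimension $n-1$. Comparison with Eq. (9) gives
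$$D_n(\epsilon)=2^{-k}D_{n-1}(2\epsilon). \tag{12}$$
Our aim is therefore to prove $a_1=1$. If $n\le\ell$, all the mass fits on one point, so every maximizer has $a_1=\dots=a_n=1$. Assume from now on that $n>\ell$.

The lexicographic profile has $\ell$ coordinates of mean $1$, followed by one of mean $\theta$. Hence
$$\sum_\mu a_\mu^k\ge\ell+\theta^k. \tag{13}$$
Since $y_\mu=2\nu(z_\mu=-1)$ and $\nu(C_j)\le2^{-j}/\epsilon$, a union bound gives, for $j\le n$,
$$\sum_{\mu\le j}y_\mu\ge2-2^{\ell+1-j}(1+\theta). \tag{14}$$

Now suppose that $a_1<1$, so that $\phi(z)>0$ at some $z$ with $z_1=-1$. Then
$$\sum_{\mu>j}w_\mu<w_1\quad\Longrightarrow\quad\phi=1\text{ on }C_j. \tag{15}$$
Indeed, the hypothesis gives $w\cdot z'>w\cdot z$ for all $z'\in C_j$. If $\phi(z')<1$, moving a little mass from $z$ to $z'$ would increase the objective to first order. This is the self-consistency argument known for $k=2$ [11, Theorem 2].

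We cannot have $\phi=1$ on $C_\ell$, since together with the mass at $z$ the mean would exceed $2^{-\ell}$. So $a_1<1$ implies
$$w_1\le\sum_{\mu>\ell}w_\mu. \tag{16}$$

***Landscape for interactions of order $k\ge8$:*** Put $L=4^{k-4}$.

**Lemma 1.** *If $k\ge8$ and $\ell\le L-2$, then every maximizer has $a_1=1$, in any dimension $n\ge1$.*

*Proof.* Suppose $a_1<1$. Let $h$ be the binary entropy in bits. As in the entropic proof of Chang's inequality [15], the entropy of $\nu$ is at least $n-\log_2(1/\epsilon)$ and at most $\sum h(y_\mu/2)$. Hence $\sum[1-h(y_\mu/2)]<\ell+1$. Subtracting Eq. (13) gives
$$\sum_\mu G(a_\mu)<1,\qquad G(a)=1-h\Big(\frac{1-a}2\Big)-a^k. \tag{17}$$
We use two bounds on $G$:
$$G(a)\ge0.6a^2\ \ (0\le a\le0.7),\qquad G(1-y)\ge1.1y-\frac{0.1}{L}\ \ (0\le y\le0.3). \tag{18}$$
The first follows from Pinsker's inequality, since $1/(2\ln2)-0.7^6>0.6$. For the second, write $G(1-y)=g(y)-h(y/2)$, where $g(y)=1-(1-y)^k$ is increasing and concave. For every real $\gamma$,
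$$h(p)\le p\log_2(e/p)\le\gamma p+2^{-\gamma}\log_2e .$$
There are three ranges.

- For $y\le1.8/k^2$, we have $g(y)\ge ky-k^2y^2/2\ge(k-0.9)y$. The choice $\gamma=2k-4$ gives $h(y/2)\le(k-2)y+0.1/L$.
- For $1.8/k^2\le y\le1/k$, concavity gives $g(y)\ge(1-1/e)ky$, while $h(y/2)\le(\log_2k+0.8)y$. This suffices because $(1-1/e)k\ge\log_2k+1.9$ for $k\ge8$.
- For $1/k\le y\le0.3$, the tangent to $h$ at $0.15$ gives $h(y/2)+1.1y\le0.235+2.352y$. The concave function $g$ lies above this line at both ends. At $1/k$ we have $g>0.63$ and the line is below $0.53$. At $0.3$ we have $g>0.942$ and the line is below $0.941$.

This proves Eq. (18). Call the indices $\mu\ge\ell+2$ the tail, and let $\tau=\sum_{\rm tail}w_\mu$.

*Step 1: every tail coordinate has $a_\mu<0.7$.* Otherwise $y_1\le\dots\le y_{\ell+2}\le0.3$. These numbers sum to more than $1$ by Eq. (14). By Eq. (18), the first $\ell+2\le L$ terms of Eq. (17) then sum to more than $1.1-0.1=1$. Each later index has $y_\mu>1/L$, so its term is nonnegative. This contradicts Eq. (17).

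*Step 2: $\phi=1$ on $C_{\ell+1}$.* The first $\ell+1$ terms of Eq. (17) sum to at least $-0.1$. Step 1 and Eq. (18) therefore give
$$\sum_{\rm tail}a_\mu^2<\frac{11}6,\qquad \tau\le\frac{11}6\,(0.7)^5<0.31. \tag{19}$$
By Eq. (13), $(\ell+1)a_1^k\ge\ell-\tau$. Hence $w_1\ge a_1^k>0.34>\tau$, and Eq. (15) applies with $j=\ell+1$.

It follows that $\nu$ is uniform on $C_{\ell+1}$, and its mass outside is $\sigma=(1-\theta)/2\in(0,1/2]$. Tail coordinates have mean zero on $C_{\ell+1}$, so they satisfy $a_\mu\le\sigma$. Eq. (19) then improves to
$$\tau\le\frac{11}{6}\sigma^{k-3}\le\frac{11}{48}\sigma^2. \tag{20}$$

*Step 3: the leading coordinates lose more than the tail gains.* Let $A=\sum_{\mu\le\ell+1}g(y_\mu)$. Eq. (13) gives $A\le g(2\sigma)+\tau$, and Eq. (14) gives $\sum_{\mu\le\ell+1}y_\mu\ge2\sigma$.

If $y_{\ell+1}\le\sigma$, concavity gives $g(y_\mu)\ge y_\mu g(\sigma)/\sigma$ for all $\mu\le\ell+1$. Hence $A\ge2g(\sigma)$.

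If $y_{\ell+1}>\sigma$, we use Eq. (16), which says $w_1-w_{\ell+1}\le\tau$. The map $w\mapsto w^{k/(k-1)}$ is $\frac87$-Lipschitz on $[0,1]$, so $g(y_1)\ge g(y_{\ell+1})-\frac87\tau$. Hence $A\ge2g(\sigma)-\frac87\tau$.

In both cases Eq. (20) gives
$$1-2(1-\sigma)^k+(1-2\sigma)^k=2g(\sigma)-g(2\sigma)\le\tfrac{15}7\tau<\sigma^2 .$$
The left side equals $2\sigma^2$ at $k=2$. It increases by $2\sigma[(1-\sigma)^k-(1-2\sigma)^k]\ge0$ when $k$ is raised by one. This is a contradiction. ∎

We now iterate Eq. (12), replacing $2\epsilon$ by $1-2\epsilon$ whenever it exceeds $1/2$. Note that $D_0=0$ and $D_n(0)=0$.

If $n\le L-1$, then at every step either $n\le\ell$ or Lemma 1 applies. So $D_n=0$, and every maximizer has the same $|c_\mu|$ as the lexicographic profile, up to order. By compactness, near-maximizers have nearly these coefficients, uniformly in $\epsilon$. Eq. (7) transfers this to the overlaps.

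For general $n$, the iteration can stop only at a density at most $2^{1-L}$. There Eq. (5) bounds $D$ by $2^{-(k-1)(L-1)-1}$. The densities visited are $(1-m)/2$ and the distances from $m,2m,4m,\dots$ to the nearest integer. If the binary expansion of $m$ never has $L-3$ consecutive equal digits, they are all at least $2^{2-L}$, and the iteration runs to the end.

Some restriction on $n$ is necessary. Let $n_0=4^k-1$, and take the indicator of a Hamming ball of radius one in the first $n_0$ coordinates. Its density is $2^{-\ell}$ with $\ell=n_0-2k$, and
$$\sum_\mu a_\mu^k=n_0(1-2\cdot4^{-k})^k>n_0-2k=\ell .$$
The lexicographic profile at this density is a subcube and gives exactly $\ell$. So $D_n\not\equiv0$ for $n\ge n_0$. We have proved the following.

**Theorem 1.** *Let $k\ge8$, $L=4^{k-4}$ and $2\le P=o(N^{k-1})$. Then, in probability and uniformly in $m\in[0,1]$,*
$$E_N(m)=1-T_P(m)-r_P(m)+o(1),\qquad 0\le r_P\le2^{-(k-1)(L-2)}\le 2^{-1778},$$
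*where $r_P$ is deterministic. Moreover:*

*(a) If $P\le L$, then $r_P\equiv0$. In every configuration attaining $E_N(m)$, the numbers $|m^2|,\dots,|m^P|$ are $1-m,d_0(m),\dots,d_{P-3}(m)$, up to order and up to $o(1)$.*

*(b) For every $P$, $r_P(m)=0$ if the infinite binary expansion of $m$ never has $L-3$ consecutive equal digits.*

*(c) If $P\ge4^k$, then $r_P\not\equiv0$.*

***Barrier for interactions of order $k\ge3$:*** The barrier involves only densities near $1/4$ and $1/2$ in the first two steps of the iteration. There Eq. (5) can replace the entropy bound.

**Lemma 2.** *If $k\ge3$, $\ell\in\{1,2\}$ and $\theta\le0.21$, then every maximizer has $a_1=1$.*

*Proof.* Suppose $a_1<1$. Eqs. (5), (13) and (16) give
$$\sum a_\mu^2\le1.21\,\ell,\qquad\sum a_\mu^3\ge\ell,\qquad a_1^2\le\sum_{\mu>\ell}a_\mu^2 .$$
The last follows on dividing Eq. (16) by $w_1$ and lowering the exponent to $2$.

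If $\ell=1$, then $a_1^2\le0.605$, so $\sum a_\mu^3\le1.21a_1<1$, a contradiction.

If $\ell=2$, then $2a_1^2+a_2^2\le2.42$, so $a_2<0.9$. For $a_2\le0.7$ we get
$$\sum a_\mu^3\le a_1^3+0.7(2.42-a_1^2)\le1.994 .$$
For $a_2>0.7$ we use Eq. (14), which gives $a_3\le2.21-a_1-a_2$. Then
$$\sum a_\mu^3\le a_1^3+a_2^3+(2.21-a_1-a_2)(2.42-a_1^2-a_2^2).$$
The second derivative of the right side in $a_1$ is $12a_1+2a_2-4.42$, and symmetrically in $a_2$. It is therefore convex in each variable on $[0.7,1]\times[0.7,0.9]$. At all four corners it is below $1.92$. Both cases contradict $\sum a_\mu^3\ge2$. ∎

For $P=2$ we have $r_P\equiv0$, since $n=1\le\ell$. Let $P\ge3$. The function $m^k+2(1-m)^k$ has its minimum on $[0,1]$ at
$$m_0=\frac{1+\eta}2,\qquad\eta=\tanh\frac{\ln2}{2(k-1)}\le3-2\sqrt2 .$$
For $1/2\le m\le m_0$, the densities $(1-m)/2$ and $1-m$ both satisfy the hypotheses of Lemma 2. Using Eq. (12) twice and then Eq. (5),
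$$r_P(m)=2^{-k}D_{P-3}(2m-1)\le2^{-k-1}\eta^{k-1}. \tag{21}$$

If $P\le6$, this remainder vanishes. The density $2m-1$ is either zero or has $\ell\ge2$, so that $n=P-3\le\ell+1$. The case $n\le\ell$ was settled above. For $n=\ell+1$, Eq. (14) says $\sum a_\mu\le\ell+\theta$. Convexity then gives $\sum a_\mu^k\le\ell+\theta^k$, which is the lexicographic value.

We next show that $T_P$ has a global minimizer $m_*$ in $[1/2,m_0]$. It is symmetric about $1/2$, so it suffices to show that it is nondecreasing on $[m_0,1]$. With $m=\frac12+x$,
$$T_P(m)=\big[m^k+2(1-m)^k\big]+\sum_{j=1}^{P-3}d_j(x)^k ,$$
and the bracket is nondecreasing there.

- Let $x<1/8$. A decreasing term has $d_j\le2^{-j-1}<x$, so all such terms together have slope at least $-\frac43kx^{k-1}$. If one is present then $j\ge3$, and the terms $j=1,2$ contribute $2kx^{k-1}$.
- Let $x>1/8$. The bracket has slope at least $0.28k(5/8)^{k-1}$. This exceeds $\frac43k4^{1-k}$, which bounds the total negative slope.

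Every path from $\xi^1$ to another pattern takes $m^1$ from $1$ to $o(1)$ in steps of $2/N$, so it visits $m_*+O(1/N)$. Eq. (10) then bounds $B_N$ from below, and Eq. (11) bounds it from above.

Finally, $\min T_{P+1}>\min T_P$. Since $T_{P+1}=T_P+d_{P-2}^k$, equality would require a minimizer of $T_P$ at a multiple of $2^{2-P}$. The endpoints are not minimizers. At each interior multiple, one term of $T_P$ has a concave corner and none has a convex corner, so it is not a minimizer either. This completes the proof of our second result.

**Theorem 2.** *Let $k\ge3$, $2\le P=o(N^{k-1})$ and $b_P=1-\min_{[0,1]}T_P$. The numbers $b_P$ strictly decrease with $P$, and in probability*
$$b_P-\rho-o(1)\le B_N\le b_P+o(1).$$
*Here $\rho=0$ if $P\le6$, or if $k\ge8$ and $P\le4^{k-4}$. In all cases one may take $\rho=2^{-k-1}\eta^{k-1}<0.002$. For $k\ge8$ one may also take $\rho=2^{-(k-1)(L-2)}$.*

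| $k$ | $P=2$ | $P=3$ | $P=4$ | $P=5$ | $P=6$ |
|---|---|---|---|---|---|
| 3 | 0.75 | 0.65685 | 0.65625 | 0.65569 | 0.65561 |
| 4 | 0.875 | 0.82672 | 0.82671 | 0.82670 | 0.82669 |

**Table I.** The limiting barrier $b_P$ in units of $N/k!$. For $k=3$, $b_3=4\sqrt2-5$ and $b_4=21/32$.

The barrier controls the lifetime of a memory at low temperature. Let each spin flip at rate $\min(1,e^{-\beta\Delta H})$ with $\beta$ fixed. Let $t_N$ be the mean time to reach another pattern from $\xi^1$.

Give configurations the weights $\pi=e^{-\beta Nu/k!}$ and edges the conductances $\min(\pi(s),\pi(s'))$. Then $t_N=\sum_s\pi(s)v(s)/\mathcal C$, where $v(s)$ is the probability of hitting $\xi^1$ before the other patterns and $\mathcal C$ is the effective conductance between them [16, Ch. 7]. By (ii), $\sum_{\mu\in S}(m^\mu)^2\le1+o(1)$, so Eq. (6) gives $\min u\ge-o(1)$. The numerator thus lies between $1$ and $2^Ne^{o(N)}$.

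The lexicographic path, which has at most $N$ edges, bounds $\mathcal C$ from below. The edges leading down from the level $m_*$, at most $N2^N$ in number, form a cut and bound it from above. Under the assumptions of Theorem 2 we obtain
$$\frac{\beta(b_P-\rho)}{k!}-\ln2-o(1)\le\frac{\ln t_N}N\le\frac{\beta b_P}{k!}+\ln2+o(1). \tag{22}$$

***Discussion:*** At vanishing load, the landscape of [9] rises by $k!\,[R(0)-R(1)]=1$ between a memory and the uncorrelated state. A transition between memories is cheaper than this, because the other patterns assist it. For $k=3$, the target pattern lowers the cost to $3/4$, and one bystander lowers it to $4\sqrt2-5$.

Later bystanders contribute little energy, but in the range of Theorem 1(a) they all take part. Each refines the optimal order of the flips by one binary digit. The limiting landscape then has a corner at every multiple of $2^{2-P}$ in $(0,1)$.

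We have not determined the whole landscape for $3\le k\le7$, nor the point between $4^{k-4}$ and $4^k$ at which lexicographic profiles first lose. Loads $P=\alpha N^{k-1}$ with $\alpha>0$ also lie outside our results.
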